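\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{A Short Proof of the Asymptotic Revenue Theorem\\ for the Gini Mechanism}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Gini mechanism of Guo, Wang and Sakurai sells a coin at the highest price
that respects the reported budgets and a cap on the Gini index. Their main
theorem says that the equilibrium revenue approaches the first-best revenue with
probability $1$. It assumes i.i.d.\ agents with bounded valuations and positive
expected budgets, and it allows every number of winners above a constant
minimum. We give a short, self-contained proof. The original proof rests on a
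long derivative estimate, which we show to be false. Ours uses two elementary
operations: removing the smallest winner, and moving all payments toward the
smallest one. Equilibria are pure, and an indifferent agent does not understate
her budget. This tie-breaking convention is implicit in the original proof, and
we show that the theorem fails without it.
\end{abstract}

\noindent\textbf{Keywords:} Mechanism Design; Initial Coin Offering; Gini Index; Large Markets

\section{Introduction}

In an Initial Coin Offering (ICO), a few large investors can end up with most of
the tokens. Guo, Wang and Sakurai~\cite{GWS} designed the \emph{Gini mechanism}
to prevent this. The agents report only budgets, and the seller maximizes the
price subject to a cap on the Gini index of the winners' shares. Their main
theorem~\cite[Theorem~2]{GWS} concerns large markets of i.i.d.\ agents with
bounded valuations and positive expected budgets, where the number of winners
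only has to reach a constant minimum. It says that in equilibrium the seller
earns almost as much as she could with full information.

The only earlier proof that we know of is the original one.\footnote{All our
references to~\cite{GWS} are to the arXiv version of February 2020.} It
establishes monotonicity and threshold properties of the mechanism, bounds the
derivative of the price in each report by a long calculation, and then
differentiates the agents' utilities~\cite[Propositions~4--8 and~10]{GWS}.

We instead look at one agent and one finite increase of her report. This has
three advantages:

\begin{itemize}
\item The proof is short. It needs no derivatives, investment thresholds or
rank-weighted sums, and equal reports need no perturbation. The only outside
tool in the equilibrium analysis is linear programming duality.

\item It closes a gap. The derivative bound~\cite[Proposition~8]{GWS} is false,
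and no larger constant independent of the number of agents can replace it
(Example~\ref{ex:derivative}).

\item It gives a bound for finite markets. If $N$ agents have valuations at
least $v$ and budgets at least $2v/N$, and $N$ is at least the minimum number of
winners, then the equilibrium revenue is at least $(1-O(1/N))v$. The constant
depends only on the Gini cap and on that minimum (Theorem~\ref{thm:finite}).
\end{itemize}

Equilibrium is not formally defined in~\cite{GWS}. The proof there concludes
that certain agents report their full budgets, although such an agent may be
indifferent between her full budget and a lower report. We make this
tie-breaking explicit in Definition~\ref{def:eq}. It is a form of the
\emph{truth bias} studied in voting~\cite{EMOS}. For arbitrary pure Nash
equilibria the theorem is false, even if we consider only those with a positive
price (Example~\ref{ex:ties}). As in~\cite{GWS}, the theorem describes the
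revenue once an equilibrium is reached, and does not assert that one exists.

We keep two ideas from~\cite{GWS}. Equal sharing bounds the price from below,
and an agent with a small share gains more from buying than she loses by raising
the price. The second idea is also standard for proportional
allocation~\cite{JT}. The formula for the Gini index in terms of pairwise minima
is classical~\cite{Sen}, and so is the technique of restoring a convex
constraint by mixing with a strictly feasible point~\cite{Robinson}.

\section{Model Description}

One divisible coin is offered to $n$ agents. Agent $i$ has a valuation
$v_i\ge0$ and a true budget $b_i^M\ge 0$, and she reports a budget $b_i\ge0$.
The seller fixes a Gini cap $g\in(0,1)$ and a minimum number of winners $m$. The
allowed numbers of winners are $m,m+1,\ldots,n$. We write $\gamma=1-g$.

A \emph{sale} $c$ consists of a set $W$ of $k\ge m$ winners and a spending
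$c_j\ge 0$ for each $j\in W$. The other agents spend $0$. The \emph{price} of
the sale, which is also its revenue, is $q=\sum_{j\in W}c_j$. Agent $j$ receives
the share $c_j/q$. Her utility is $c_j(v_j/q-1)$, or $-\infty$ if $c_j>b_j^M$.
If $q=0$, the offering fails and all utilities are $0$.

For $q>0$, the Gini index of the winners' shares is
\[
\frac{1}{2kq}\sum_{j,l\in W}|c_j-c_l|
=1-\frac{1}{kq}\sum_{j,l\in W}\min\{c_j,c_l\}.
\]
So we can express the Gini cap as follows.

\begin{definition}[Feasible sale]
The \emph{slack} of a sale is
\[
\sigma(c)=\sum_{j,l\in W}\min\{c_j,c_l\}-\gamma kq .
\]
The sale is \emph{feasible} for the reports $\vec b$ if $\sigma(c)\ge0$ and
$c_j\le b_j$ for all $j\in W$.
\end{definition}

The \emph{first-best revenue} is the highest price of a sale that is feasible
for the true budgets and whose winners all have valuations at least that price.

For a fixed $W$, the slack is concave and symmetric in the spendings. Let $s$ be
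the smallest spending of a winner. Four rules can be read off the definition.

\begin{description}
\item[Removing] a winner who spends $s$ changes the slack by
$\gamma q-(2k-1)s+\gamma(k-1)s\ge\gamma q-2ks$.

\item[Flattening] every $c_j$ to $(1-t)c_j+ts$, where $0\le t\le1$, gives slack
$(1-t)\sigma(c)+tgk^2s$.

\item[Raising] one spending by $d$ reduces the slack by at most $\gamma kd$.

\item[Lowering] one spending from $y+d$ to $y$ reduces the slack by at most $2d$
times the number of winners who were spending more than $y$. Only pairs of such
winners are affected.
\end{description}

\section{Formal Mechanism Description}

Let $p_W(\vec b)$ be the highest price of a feasible sale with winner set $W$,
and let $p^*(\vec b)=\max_{|W|\ge m}p_W(\vec b)$. Both are nondecreasing in the
reports. Equal spendings always meet the Gini cap, so
\begin{equation}\label{eq:equal}
p^*(\vec b)\ge ry\qquad\text{whenever $r\ge m$ agents report at least $y$.}
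\end{equation}

\begin{proposition}\label{prop:lp}
The function $p^*$ is continuous. There is a constant $L_0=L_0(g,m)$ such that,
when $|W|=m$, raising one report by $d$ raises $p_W$ by at most $L_0d$.
\end{proposition}

\begin{proof}
The slack is a minimum of finitely many linear functions. So $p_W(\vec b)$ is
the value of a feasible, bounded linear program in which the reports appear only
on the right-hand side. By duality~\cite{Schrijver}, this value is the minimum
of the dual objective over the finitely many vertices of the dual polyhedron.
That polyhedron depends only on $g$ and $|W|$. Hence $p_W$ is a minimum of
finitely many linear functions of the reports, with coefficients that depend
only on $g$ and $|W|$.
\end{proof}

\begin{definition}[Gini mechanism~\cite{GWS}]
The price is $p^*(\vec b)$, and $k$ is the largest number of winners in a
feasible sale with this price. The winners are the $k$ agents with the highest
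reports, with ties broken in a fixed order. Winner $j$ spends $\min\{b_j,C\}$,
where the \emph{spending cap} $C$ is chosen so that the spendings add up to the
price.\footnote{This sale is feasible, by the exchange argument of~\cite{GWS}.
Any feasible sale with $k$ winners can be reassigned, in sorted order, to the
$k$ highest reports. Among the feasible sales with these winners and the given
price, take one that minimizes $\sum c_j^2$. If $c_j<b_j$ and $c_j<c_l$, a small
transfer from $l$ to $j$ reduces $\sum c_j^2$ and, by concavity and symmetry,
does not reduce $\sigma$. So $c_j=\min\{b_j,\max_l c_l\}$ for every winner $j$.}
\end{definition}

\section{Equilibrium under the Gini Mechanism}

\begin{definition}[Equilibrium]\label{def:eq}
An \emph{equilibrium} is a pure Nash equilibrium $\vec b$ in which every agent
with $b_i<b_i^M$ strictly prefers reporting $b_i$ to reporting $b_i^M$.
\end{definition}

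We need two facts about an agent who raises her report.

\begin{proposition}\label{prop:raise}
When an agent raises her report, her spending does not fall. If the price rises,
her new spending exceeds her old report.
\end{proposition}

\begin{proof}
Let $c$ and $c'$ be the sales before and after agent $i$ raises her report from
$b_i$. If $c_i'>b_i$, we are done. Otherwise both sales are feasible for both
profiles, so they have the same price and the same number of winners. Suppose
that $c_i'<c_i$. Then $i$ was already a winner, so the winner set is unchanged
and the spending cap has fallen. Thus $i$ spends less and nobody spends more,
although the price is the same. This is impossible.
\end{proof}

The second fact is the main step. It compares the rise in the price with the
agent's extra spending. To prove it, we take the extra spending away and restore
the Gini cap by flattening. This is cheap unless the smallest winner is far
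below the average, and in that case the mechanism could have earned more by
removing her. Set
\[
L=\max\Big\{L_0,\ 1+\frac{8}{g\gamma}\Big\}.
\]

\begin{proposition}\label{prop:impact}
Let $\vec b$ be a profile in which at least $m$ agents report at least $b_i$.
Suppose that agent $i$ raises her report to $x$, the price rises from $p$ to
$q>p$, and she now spends $b_i+\Delta$. If
\[
\text{\rm(a)}\ \ q=p+2b_i\qquad\text{or}\qquad
\text{\rm(b)}\ \ q<p+2b_i\ \text{ and }\ x\ge2b_i,
\]
then $q-p\le L\Delta$.
\end{proposition}

\begin{proof}
Let $c$ be the new sale, with $k$ winners and smallest spending $s$. By
Proposition~\ref{prop:raise}, $\Delta>0$. The sale $c$ is feasible for
$(b_i+\Delta,\vec b_{-i})$, so Proposition~\ref{prop:lp} settles the case $k=m$.
If $\Delta\ge\gamma b_i/4$, then $q-p\le2b_i\le L\Delta$. So we assume that
$k>m$ and $\Delta<\gamma b_i/4$.

We claim that $ks\ge\gamma q/4$. Suppose not, and remove a winner who spends
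$s$. This leaves a sale $\hat c$ with price $q-s$ and slack above $\gamma q/2$.
We use this slack in two ways.

\begin{itemize}
\item Lower $i$'s spending in $\hat c$ to $b_i$, if she is still a winner. Let
$r$ be the number of agents who report at least $b_i$ in $\vec b$.
By~\eqref{eq:equal}, the slack falls by at most
$2r\Delta\le\gamma rb_i/2\le\gamma p/2$, so the result is feasible for $\vec b$.
Hence $q-p\le s+\Delta\le b_i+2\Delta<2b_i$, and we are in case~(b).

\item Now $c_i<\frac54b_i<x$, so $c_i$ equals the spending cap. Thus
$c_i\ge q/k>s$, and $i$ was not removed. Return to $\hat c$ and raise her
spending by $q/(2k)$. The slack falls by at most $\gamma q/2$, and she spends at
most $\frac32c_i<2b_i\le x$. The result is feasible for the new reports and has
price $q-s+q/(2k)>q$, a contradiction.
\end{itemize}

This proves the claim. Let $t=2\Delta/(gks)$, so that
$tq\le8\Delta/(g\gamma)$. It suffices to show that $p\ge(1-t)q-\Delta$, which is
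trivial if $t>1$. Otherwise flatten $c$ with parameter $t$. No spending rises,
the price is at least $(1-t)q$, and the slack is at least $tgk^2s=2k\Delta$.
This is enough slack to lower $i$'s spending by up to $\Delta$, which brings it
to at most $b_i$. We obtain a sale that is feasible for $\vec b$ and has price
at least $(1-t)q-\Delta$.
\end{proof}

We apply this to the lowest report in a large group of interested agents.

\begin{theorem}\label{thm:finite}
Let $v>0$. Suppose that $N\ge m$ agents have valuations at least $v$ and true
budgets at least $2v/N$. Then every equilibrium, in the sense of
Definition~\ref{def:eq}, has revenue at least $\big(1-\frac{L+2}{N}\big)v$.
\end{theorem}

\begin{proof}
Suppose that an equilibrium $\vec b$ has a lower price $p$. Then $p<v$ and
$N>L$. Let $i$ have the lowest report among the $N$ agents. By~\eqref{eq:equal},
$b_i\le p/N$, so $b_i^M>2b_i$.

Reporting $b_i^M$ would raise the price. Otherwise, by
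Proposition~\ref{prop:raise}, that report would be at least as good for $i$ as
$b_i$, contrary to Definition~\ref{def:eq}. By continuity, some report in
$(b_i,b_i^M]$ gives a price in $(p,v_i)$, and hence positive spending and
positive utility. So her equilibrium utility is positive, which implies $b_i>0$
and $p>0$.

Let her deviate to a report in $(b_i,b_i^M]$ that gives the price $p+2b_i$, or
to $b_i^M$ if there is no such report. By continuity, case~(a) or case~(b) of
Proposition~\ref{prop:impact} holds. So she spends $b_i+\Delta$ at a price $q$,
where $0<q-p\le L\Delta$ and $q\le p+2v/N<(1-L/N)v$. Her utility increases by at
least
\[
(b_i+\Delta)\Big(\frac{v_i}{q}-1\Big)-b_i\Big(\frac{v_i}{p}-1\Big)
=\frac1q\Big(\Delta(v_i-q)-\frac{b_i}{p}\,v_i(q-p)\Big)
\ge\frac{\Delta}{q}\Big(\Big(1-\frac LN\Big)v_i-q\Big)>0,
\]
a contradiction.
\end{proof}

The theorem of Guo, Wang and Sakurai now follows.

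\begin{theorem}\label{thm:main}
Assume the following.
\begin{itemize}
\item The types $(v_i,b_i^M)$, $i=1,2,\ldots$, are i.i.d., and the first $n$
agents take part.
\item The valuations are at most $U$, and the true budgets have a positive
expectation.
\item The Gini cap $g$ and the minimum $m$ are constant, and every number of
winners from $m$ to $n$ is allowed.
\end{itemize}
Then, with probability $1$, the difference between the first-best revenue and
the revenue of the Gini mechanism tends to $0$ as $n\to\infty$, uniformly over
all equilibria in the sense of Definition~\ref{def:eq}.
\end{theorem}

We show that both revenues tend to $V$, the essential supremum of $v_i$
conditional on $b_i^M>0$. In~\cite{GWS}, valuations arbitrarily close to $U$
occur together with positive budgets, so $V=U$.

\begin{proof}
With probability $1$, every agent with a positive true budget has a valuation at
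most $V$. Consider an agent who spends a positive amount. She has a positive
true budget and a valuation at least the price. This holds by definition in a
first-best sale, and it holds in an equilibrium because she could report $0$. So
both revenues are at most $V$.

Fix $v$ with $0<v<V$. There is a $\beta>0$ with
$\Pr(v_i\ge v,\ b_i^M\ge\beta)>0$. With probability $1$, the number $N$ of such
agents tends to infinity. Once $N\ge\max\{m,2v/\beta\}$, they can share the coin
equally at price $v$, so the first-best revenue is at least $v$. By
Theorem~\ref{thm:finite}, every equilibrium then has revenue at least
$(1-\frac{L+2}{N})v$, which tends to $v$. Finally, let $v$ increase to $V$ along
a sequence.
\end{proof}

\section{Examples}

The proof is complete. The examples below justify our two comments
on~\cite{GWS}.

\begin{example}[The derivative bound fails]\label{ex:derivative}
Proposition~8 of~\cite{GWS} asserts that
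$\partial p^*/\partial b_i\le(g+3)/(1-g)$ at distinct positive reports. Take
$g=0.6$, so that this bound is $9$, and take $n=m=3$. Spendings
$c_1\le c_2\le c_3$ meet the Gini cap exactly when $c_3\le19c_1+9c_2$. If
$0<b_1<b_2$ and $b_3>19b_1+9b_2$, the price is therefore $20b_1+10b_2$.

No bound independent of $n$ holds, even for a fixed $m$. Take $g=1/2$ and
$n=2h+1$. Let $h$ agents report $1$, and let the other $h+1$ make equal reports
with total $T\le h/(4h+1)$. If everyone wins and the small reports are spent in
full, the Gini cap reads $hC\le(4h+1)T$. So the best price with $n$ winners is
$2nT$. At $T=h/(4h+1)$ this is the sum of all reports, which is more than any
$n-1$ agents can pay. Hence $p^*=2nT$ for all $T$ slightly below this value.
\end{example}

\begin{example}[Tie-breaking is needed]\label{ex:ties}
If $m>1/\gamma$, the profile in which everyone reports $0$ is a Nash equilibrium
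with revenue $0$, because one buyer alone cannot meet the Gini cap. There are
also bad Nash equilibria in which the coin is sold.

Take $g=0.1$ and $m=4$. All true budgets are $1$, and each valuation is $1$
(\emph{low}) or $2$ (\emph{high}) with equal probability. With probability $1$,
there are infinitely many $n$ with exactly $3z$ high agents and more than $z$
low agents, for some integer $z\ge3$. The first-best revenue is then $2$. We
construct a Nash equilibrium with revenue $1$.

Measure money in units of $1/(60z)$. The high agents report $17$, exactly $z+1$
low agents report $9$, and the rest report $0$. Let $c$ be the sale in which the
high agents and $z$ of these low agents spend their reports. It has price $60z$
and slack $0$.

Suppose that at most one high agent raises her report, and consider a feasible
sale with $k$ winners and price $q$. The Gini cap gives
\[
(0.9k-1)q\le\sum_{j\ne l}\min\{c_j,c_l\}.
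\]
For $4\le k\le3z$, the right-hand side is at most $51z(k-1)<60z(0.9k-1)$. For
$3z<k\le4z$, it is at most
\[
9k(k-1)+24z(3z-1)=60z(0.9k-1)-9(4z-k)(k-2z-1).
\]
For $k>4z$, count only the differences between high and low winners. This shows
that the Gini index is at least the low agents' fraction of the winners minus
their fraction of the spending. If $q\ge60z$, that is at least
$\frac{z+1}{4z+1}-\frac{9(z+1)}{60z}>0.1$. So in all cases $q\le60z$, with
equality only if $k=4z$. The mechanism therefore chooses $c$, and a high agent
has utility $17$ whether or not she raises her report.

Suppose that a high agent lowers her report to $17a$, where $0\le a<1$. The sale
in which she spends $0$ and the other $4z-1$ winners spend $9$ has Gini index
$1/(4z)\le0.1$ and price at least $30z$. Mixing it with $c$ shows that the new
price is at least $30z(1+a)$. Her utility is thus at most
$17a\big(\frac{4}{1+a}-1\big)\le17$.

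Finally, a low agent has utility $0$. After any deviation of hers, at least $z$
other low agents still report $9$, so the price is still at least her valuation.
Hence the profile is a Nash equilibrium. Definition~\ref{def:eq} excludes it
because the high agents understate their budgets without gaining anything.
\end{example}

\end{document}
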